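# Holes in optimal thin torsion rods: regularity and a finiteness alternative

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the degenerate convex problem that governs optimal thin torsion rods, in a bounded simply connected Lipschitz domain $D\subset\mathbb R^2$ with multiplier $\lambda>0$. The plateaus of its solution $u$ at positive height are the holes of the rod. We prove that $\max(1,|\nabla u|)$ is locally $\frac12$-Hölder and that every hole is bounded by finitely many $C^{1,1/2}$ arcs. We then prove an alternative. Either the rod contains a nonempty open region of homogenized material, or it has at most $CA\log A$ holes, where $A=\lambda^2|D|$, and its free boundary is analytic except at finitely many cusps. In the first case finiteness can fail: we construct a $C^\infty$ cross-section whose optimal rod has infinitely many holes.

**Key words.** Shape optimization, torsion, free boundary, homogenization.

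**AMS subject classifications.** 49Q10, 35R35, 49N60, 74P05.

## 1. Introduction

The relaxation of a shape optimization problem often produces a convex integrand which is not strictly convex. For thin rods in torsion [4], one obtains

$$
\min_{u\in H^1_0(D)} J(u),\qquad J(u):=\int_D[\varphi(\nabla u)-\lambda u]\,dx,\qquad \varphi(z):=|z|+\tfrac12(|z|-1)_+^2 .
$$

Throughout, $D\subset\mathbb R^2$ is a bounded simply connected Lipschitz domain, and $\lambda>0$ is the multiplier of the constraint $\int_Du=s$ considered in [1, 12]. The minimizer $u$ is unique [3] and nonnegative. We assume $u\not\equiv0$, which holds when $\lambda$ exceeds the Cheeger constant of $D$.

By duality, there is a stress $\sigma\in L^2(D;\mathbb R^2)$ such that

$$
-\operatorname{div}\sigma=\lambda,\qquad \sigma\in\partial\varphi(\nabla u)\quad\text{a.e.}
$$

The optimal density of material is $\min(1,|\nabla u|)$. The rod is thus solid where $|\nabla u|\ge1$, homogenized where $0<|\nabla u|<1$, and empty where $\nabla u=0$. We call *hole* a connected component of the interior of $\{u=t\}$, with $t>0$. The solution is *special* if the homogenized region has measure zero.

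Special solutions were introduced by Alibert, Bouchitté, Fragalà and Lucardesi [1]. They constructed examples and studied the resulting free boundary problem, assuming the free boundary to be smooth. Phan and Galusinski [12] computed both special and homogenized solutions with a semi-implicit Arrow–Hurwicz scheme. The definition, however, is only measure theoretic. Since the energy contains no perimeter term, a special solution could a priori have infinitely many holes with irregular boundaries.

The continuity of $(|\nabla u|-1)_+$ for equations of this type is due to Santambrogio and Vespri [13] and to Colombo and Figalli [5]. Their moduli of continuity are not of Hölder type. Bouchitté and Bousquet [3], and then Lledos [11], used the regularity of almost every level set to prove uniqueness. The levels carrying a hole form a countable set, so they escape such results. Near an isolated plateau level, a special solution solves a two-phase Bernoulli problem, for which $C^{1,\alpha}$ regularity is known [6, 14]. That theory neither isolates the levels nor allows homogenized material. Finally, the circular shape of level lines in homogenized regions is classical; see [8, 9] for two materials.

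In this paper we describe the holes for every such cross-section. In Section 2 we prove the regularity of all level lines, with no assumption on homogenization. In Section 3 we prove the main result: a special solution has a finitely connected, piecewise analytic cross-section, and its number of holes is bounded in terms of $\lambda^2|D|$ alone. Any other solution contains an open homogenized region. In Section 4 we construct a rod with infinitely many holes. Section 5 concludes.

## 2. Regularity of the level lines and of the holes

We set

$$
\rho:=\max(1,|\nabla u|),\qquad A:=\lambda^2|D|,\qquad \Gamma_t^+:=\partial\{u>t\},\qquad \Gamma_t^-:=\partial\{u\ge t\}.
$$

On $\Gamma_t^\pm$, the unit normal $n$ points into the superlevel set. The unit tangent $\tau$ has $n$ on its left, $\vartheta$ is the angle of $\tau$, and $\kappa=\partial_s\vartheta$ is the curvature, understood as a distribution. The components of $\Gamma_t^+\setminus\Gamma_t^-$ are called *upper walls*, and those of $\Gamma_t^-\setminus\Gamma_t^+$ *lower walls*.

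**Theorem 2.1.** *Under the standing assumptions, the following hold.*

*(a) $\rho\in C^{0,1/2}_{\rm loc}(D)$.*

*(b) For every $t>0$, each of $\Gamma_t^+$ and $\Gamma_t^-$ is a finite union of disjoint $C^{1,1/2}$ Jordan curves. The set $D\cap\partial\{u>0\}$ is locally a $C^{1,1/2}$ curve.*

*(c) A hole is bounded either by one closed lower wall (we then put $m=0$), or by $m\ge1$ upper walls and $m$ lower walls, which alternate and meet at cusps. One has $\kappa\ge\lambda$ on upper walls and $\kappa\le\lambda$ on lower walls.*

*(d) At most $A/2\pi$ holes have $m\ne1$. Every hole with $m=1$ has diameter at least $1/(2\lambda)$.*

Replacing $u$ by $\lambda u(\cdot/\lambda)$, we take $\lambda=1$ in all proofs, so that $A=|D|$. We write

$$
P:=\rho^2-1,\qquad S:=\{P>0\},\qquad Z:=\{P=0\},\qquad O:=D\setminus\overline S .
$$

We first collect some basic properties. The proof of (i) follows the idea of [13], and (iii) is the usual nondegeneracy argument for obstacle problems.

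**Proposition 2.2.**

*(i) The function $u$ is continuous on $\overline D$ and locally Lipschitz in $D$, and $\rho\in C(D)\cap H^1_{\rm loc}(D)$. In $S$, $u$ is smooth and $-\Delta u=1$. Moreover $|\sigma|\le\rho$ and $\sigma\cdot\nabla u=\rho|\nabla u|$ a.e.*

*(ii) Let $\omega\subset D$ be open, and let $w$ be locally Lipschitz in $\omega$ with $(u-w)_+\in H^1_0(\omega)$. Suppose that $\xi\in L^2(\omega;\mathbb R^2)$ satisfies $-\operatorname{div}\xi\ge1$, and that $\xi\in\partial\varphi(\nabla w)$ a.e. on $\{u>w\}$. Then $u\le w$ in $\omega$.*

*(iii) Let $\omega\subset D$ be open, with $\partial\omega\cap B_R(x)\subset Z$. Then $P1_\omega$ is subharmonic in $B_R(x)$. If $x\in\overline{S\cap\omega}$, then*

$$
\sup_{B_r(x)}P1_\omega\ge r^2/4\qquad\text{for }r<R. \tag{2.1}
$$

*(iv) The set $D\cap\partial S$ has measure zero.*

*Proof.* (i) Continuity on $\overline D$ is standard for integrands with quadratic growth [7, Chapter 7]. Replace $\varphi$ by the smooth uniformly convex radial integrand $\varphi_j$ whose radial derivative is

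$$
a_j(q)=q\big(1+(q^2+j^{-2})^{-j/2}\big)^{1/j}.
$$

For $q>0$ we have $a_j(q)\to\max(1,q)$, $q\le a_j\le2\max(1,q)$ and $0<a_j'\le a_j/q$. For $q\ge1$ we also have $a_j'\ge\frac12$. The minimizers $u_j$ are smooth and converge weakly to $u$.

For a unit vector $e$, the derivative $v=\partial_eu_j$ solves $\operatorname{div}(D^2\varphi_j(\nabla u_j)\nabla v)=0$. Testing with $\zeta^2v$, where $\zeta$ is a cutoff, gives

$$
\tfrac12\int_{\{|\nabla u_j|\ge1\}}\zeta^2|\nabla v|^2\le4\int|\nabla u_j|\,a_j(|\nabla u_j|)\,|\nabla\zeta|^2\le C .
$$

So the functions $(\partial_eu_j-1)_+$ are bounded in $H^1_{\rm loc}$, and they obey the maximum and minimum principles. By the Courant–Lebesgue lemma they are locally bounded and equicontinuous, uniformly in $e$ and $j$.

Along a subsequence, $\max(1,|\nabla u_j|)$ therefore converges locally uniformly and weakly in $H^1_{\rm loc}$. Where the limit exceeds $1$, $\nabla u_j\to\nabla u$ locally uniformly. Elsewhere $|\nabla u|\le1$ a.e. Hence the limit is $\rho$. The remaining assertions follow from $\sigma\in\partial\varphi(\nabla u)$.

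(ii) Let $\hat u=\min(u,w)$ in $\omega$ and $\hat u=u$ elsewhere. By convexity,

$$
J(u)-J(\hat u)\ge\int_\omega[\xi\cdot\nabla(u-w)_+-(u-w)_+]\ge0 .
$$

Uniqueness gives $\hat u=u$.

(iii) In $S$ we have $\Delta P=2|D^2u|^2\ge1$. Since $P1_\omega$ is continuous and nonnegative, it is subharmonic. For $x\in S\cap\omega$, the maximum principle applied to $P-|\cdot-x|^2/4$ in $S\cap\omega\cap B_r(x)$ gives (2.1). The general case follows by continuity.

(iv) Let $x$ be a density point of $Z$. The mean value inequality gives $\sup_{B_{r/2}(x)}P\le\frac18\sup_{B_r(x)}P$ for small $r$. Thus $\sup_{B_r(x)}P=O(r^3)$, and $x\notin\overline S$ by (2.1). ∎

*Proof of Theorem 2.1.* Constants may depend on a compact subset of $D$ in which we work.

**Step 1. Hölder continuity of $\rho$.** Let $p=\log\rho$. In $S$, write locally $\nabla u=e^p(\cos\alpha,\sin\alpha)$, and let $\nabla^\perp=(-\partial_2,\partial_1)$. The equations $\operatorname{curl}\nabla u=0$ and $\Delta u=-1$ become

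$$
\nabla p=\nabla^\perp\alpha-e^{-2p}\nabla u . \tag{2.2}
$$

Hence $\Delta p=e^{-2p}(1+2\nabla u\cdot\nabla p)\ge-2|\nabla p|$ in $S$. Fix a center and put $I(r)=\int_{B_r}|\nabla p|^2$. Testing with $(p-\varepsilon)_+$ and letting $\varepsilon\to0$, we get for a.e. $r$

$$
I(r)\le\int_{\partial B_r}p\,\partial_rp+Cr\,I(r)^{1/2}. \tag{2.3}
$$

Choose $r_0\le\frac12$, uniformly in the center, such that $I(r_0)\le1$. For $r<r_0$ there are three cases.

- The circle $\partial B_r$ meets $Z$. Then $p$ vanishes at one of its points, so $\int_{\partial B_r}p^2\le4r^2\int_{\partial B_r}(\partial_sp)^2$. Hence $\int_{\partial B_r}p\,\partial_rp\le rI'(r)$.
- The circle lies in $S$ and $\nabla u$ has nonzero winding number on it. By (2.2), $|\int_{\partial B_r}\partial_rp|\ge2\pi-2\pi r\ge\pi$. Hence $rI'(r)\ge\pi/2\ge I(r)$.
- The circle lies in $S$ and the winding number is zero. By (2.2), $|\int_{\partial B_r}\partial_rp|\le2\pi r$. Subtracting the mean of $p$ and using Wirtinger's inequality in (2.3), we find $I(r)\le\frac r2I'(r)+C_1r$.

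In all three cases, $I\le rI'+CrI^{1/2}$ whenever $I>2C_1r$. It follows that $\max(I(r)/r,2C_1)^{1/2}+Cr^{1/2}$ is nondecreasing. Thus

$$
\int_{B_r}|\nabla p|^2\le Cr, \tag{2.4}
$$

and Morrey's lemma proves (a).

Since $p\ge0$ vanishes outside $S$, the distribution $\Delta p+2|\nabla p|$ is nonnegative in all of $D$. Testing it with a cutoff and using (2.4), we also obtain

$$
|\Delta p|(B_r)\le Cr^{1/2}. \tag{2.5}
$$

**Step 2. All level lines are $C^1$.** For a set $E\Subset D$ of finite perimeter, let

$$
F(E):=\int_{\partial^*E}\rho\,ds-|E| .
$$

Since $|\sigma|\le\rho$ and $-\operatorname{div}\sigma=1$, mollification of $\sigma$ shows that $F\ge0$. By the coarea formula,

$$
\int_0^\infty F(\{u>t\})\,dt=\int_D(\sigma\cdot\nabla u-u)=0 .
$$

Lower semicontinuity then gives $F(\{u>t\})=F(\{u\ge t\})=0$ for every $t>0$.

These sets therefore minimize $F$. By (a), they satisfy

$$
\operatorname{Per}(E;B_r)\le\operatorname{Per}(E';B_r)+Cr^{3/2}\qquad\text{whenever }E\triangle E'\Subset B_r .
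$$

So does their limit $\{u>0\}$. We use Tamanini's theorem [15]: planar sets with this property have $C^{1,1/4}$ boundaries, with locally uniform estimates, and their $L^1$ convergence implies local $C^1$ convergence of the boundaries.

Thus the boundary of $\{u>t'\}$ converges in $C^1$ to that of $\{u>t\}$ as $t'\downarrow t$, and to that of $\{u\ge t\}$ as $t'\uparrow t$. Together with the continuity of $u$, this shows that the regular boundaries are the topological boundaries $\Gamma_t^\pm$. It also shows that $n$ is continuous on the union of all these curves. Almost everywhere, $\nabla u=|\nabla u|n$ on this union and $\nabla u=0$ outside it.

For $t>0$, each component $G$ of a superlevel set has $F(G)=0$. It is bounded by a single Jordan curve, since filling a cavity would make $F$ negative. Moreover $\operatorname{Per}(G)\le|G|\le\operatorname{Per}(G)^2/4\pi$, so

$$
4\pi\le\operatorname{Per}(G)\le|G| . \tag{2.6}
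$$

In particular there are finitely many components.

All but countably many levels $t>0$ carry no hole. We call such a level *plain* and write $\Gamma_t=\Gamma_t^+=\Gamma_t^-=\{u=t\}$.

**Step 3. Curvature.** We have $\rho|\nabla u|-\varphi(\nabla u)=P/2$. The inner variation of $J$ along a compactly supported Lipschitz field $Y$ therefore reads

$$
\int_D\big(\rho|\nabla u|\,\tau\cdot\partial_\tau Y+\nabla u\cdot Y\big)=\frac12\int_DP\operatorname{div}Y .
$$

Take $Y=\chi(u)X$, with $X$ smooth. The coarea formula gives

$$
\int\chi(t)\int_{\Gamma_t}(\rho\,\tau\cdot\partial_sX+n\cdot X)\,ds\,dt=\frac12\int_DP\big(\chi(u)\operatorname{div}X+\chi'(u)\nabla u\cdot X\big). \tag{2.7}
$$

The right-hand side equals $-\int\chi(u)|\nabla u|\,\nabla\rho\cdot X$. Hence, for a.e. $t$, $\partial_s(\rho\tau)=n+\nabla\rho$ on $\Gamma_t$, and so

$$
\kappa=e^{-p}+\partial_np . \tag{2.8}
$$

We claim that, for every $t>0$,

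$$
\kappa\ge1\ \text{ on open arcs of }\Gamma_t^+\cap Z,\qquad \kappa\le1\ \text{ on open arcs of }\Gamma_t^-\cap Z . \tag{2.9}
$$

Work in a small disc in which $\Gamma_t^+\subset Z$, and in which $n\cdot e>0$ on all level lines for some fixed $e$. In (2.7) take $X=\zeta e$ with $\zeta\ge0$. Let $\chi$ be piecewise affine, rising from $0$ to $2/\delta$ on $[t,t+\delta']$ and falling back to $0$ at $t+\delta$.

Let $\epsilon(\delta)$ be the supremum of $P$ on $\{t<u<t+\delta\}\cap\operatorname{supp}\zeta$. It tends to $0$ with $\delta$. We estimate the right-hand side of (2.7):

- The falling part of $\chi$ contributes a nonpositive amount to the term containing $\chi'$.
- The rising part contributes at most $C\epsilon(\delta')/\delta$, by the coarea formula.
- The term containing $\operatorname{div}X$ is at most $C\epsilon(\delta)$, because $|\nabla u|\ge1$ where $P>0$.

Letting $\delta'\to0$ and then $\delta\to0$ gives $\int_{\Gamma_t^+}(\tau\cdot e\,\partial_s\zeta+\zeta\,n\cdot e)\le0$. This says $\partial_s(\tau\cdot e)\ge n\cdot e$, that is, $\kappa\ge1$. The reflected profile $\chi$, supported in $[t-\delta,t]$, gives the second inequality in (2.9).

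In particular, at a plain level, every arc of $\Gamma_t\cap Z$ is an arc of a unit circle. Also, every component of $\Gamma_t^+$ meets $S$. Otherwise its length would not exceed its total turning $2\pi$, contrary to (2.6).

**Step 4. The exponent $\frac12$.** Let $\zeta$ be supported in $B_r$, with $|\zeta|+r|\nabla\zeta|\le C$. Test $\Delta p$ with $\zeta\chi(u)$, where $\chi$ increases linearly from $0$ to $1$ on a short interval. By (2.4) and (2.5), the average of $\int_{\Gamma_t}\zeta\,\partial_np$ over that interval is $O(r^{1/2})$.

We differentiate in $t$, using a countable dense family of functions $\zeta$. With (2.8) this gives, for a.e. $t$ and all such $\zeta$,

$$
\Big|\int_{\Gamma_t}\vartheta\,\partial_s\zeta\,ds\Big|\le Cr^{1/2}.
$$

At small scales $\Gamma_t$ is a single graph. Hence, on an arc of length $r$, we may take for $r\,\partial_s\zeta$ any function bounded by $1$ with zero mean. The mean oscillation of $\vartheta$ on the arc is thus at most $Cr^{1/2}$. Campanato's criterion gives a locally uniform $C^{0,1/2}$ bound for $\vartheta$. It passes to all levels by $C^1$ convergence, and (b) follows.

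**Step 5. Shape of the holes.** Walls border holes, so they lie in $Z$. The curvature bounds in (c) then follow from (2.9).

Let $G$ be the interior of a component of $\{u\ge t\}$, and suppose that it contains $N$ components of $\{u>t\}$. If $N=0$, then $G$ is a hole with $m=0$.

Suppose $N\ge1$. The boundary of each of the $N$ components meets $S$, where $\Gamma_t^+$ and $\Gamma_t^-$ coincide. So every upper wall in $G$ is a cross-cut of the Jordan domain $G$, tangent to $\partial G$ at two distinct ends. Consider the bipartite graph whose vertices are the holes in $G$ and the $N$ components, and whose edges are the upper walls. Each wall separates $G$, so this graph has no cycle and no double edge.

A hole therefore has $m\le N$ upper walls. They belong to distinct components, whose closures are disjoint, so they alternate with $m$ arcs of $\partial G$. This proves (c).

Since the graph has no cycle, at most $N-1$ holes in $G$ have $m\ge2$. Superlevel sets are nested. By induction, any $k\ge1$ holes with $m\ge2$, at arbitrary levels, thus give $k+1$ disjoint components of superlevel sets. By (2.6), $k\le A/4\pi$. The same bound holds for the holes with $m=0$.

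**Step 6. Holes with $m=1$.** Let $K$ be such a hole, with upper and lower walls of lengths $L^+$ and $L^-$. The inequalities $F(\{u\ge t\}\setminus K)\ge0$ and $F(\{u>t\}\cup K)\ge0$ give

$$
L^--L^+=|K| .
$$

The two walls have the same ends and the same end tangents. They have the same total turning $\Theta$, since exchanging them transforms one $C^1$ Jordan curve into another. Measure their angles $\vartheta^\pm$ from the initial tangent. By (2.9),

$$
L^+\le\Theta\le L^-,\qquad 0\le\vartheta^+\le\Theta,\qquad \Theta-L^-\le\vartheta^-\le L^- .
$$

Suppose $L^-<\pi/2$. Then both walls are graphs over the initial tangent line, and $(\sin\vartheta^+)'\ge1\ge(\sin\vartheta^-)'$ with respect to the abscissa. As the angles agree at both ends, the walls coincide, which is absurd. Hence $L^-\ge\pi/2$.

If $|K|\ge\frac12$, then $\operatorname{diam}K\ge\frac12$. Otherwise $L^+>1$ and $\Theta-L^+\le\frac12$. The first unit of length of the upper wall then turns by at most $\frac32$. Its chord has length at least $\cos\frac34>\frac12$. This proves (d). ∎

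## 3. Special solutions and homogenized regions

We begin with two lemmas on the region where $0<|\nabla u|\le1$. For a unit vector $e$ and a small $h>0$, set

$$
w=u(\cdot+he)-u,\qquad \delta\sigma=\sigma(\cdot+he)-\sigma,\qquad \mathcal E=\delta\sigma\cdot\nabla w\ge0 .
$$

Then $\operatorname{div}\delta\sigma=0$. Locally, where $\nabla u\ne0$, we have

$$
|\nabla u|\,|\delta\sigma|^2+|\partial_\tau w|^2\le C\mathcal E . \tag{3.1}
$$

To see this, let $q,q'$ be the moduli of the two gradients, $\mu\ge1$ and $\mu'$ those of the two stresses, and $\gamma$ the angle between the stresses. Then

$$
\mathcal E=(\mu-\mu')(q-q')+(\mu q'+\mu'q)(1-\cos\gamma),
$$

$$
|\delta\sigma|^2=(\mu-\mu')^2+2\mu\mu'(1-\cos\gamma),\qquad|\partial_\tau w|=q'|\sin\gamma| .
$$

If $\mu'\ge1$, then $|q-q'|\ge|\mu-\mu'|$. If $\mu'<1$, then $q'=0$. In both cases (3.1) follows.

**Lemma 3.1.** *Let $\lambda=1$. For a.e. $t>0$, every component of $\Gamma_t\cap Z$ other than a point is an arc of a unit circle, of length $\ell<\pi$. If $s$ is the arclength from its midpoint, then a.e. on this arc*

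$$
|\nabla u|=\frac{\cos(\ell/2)}{\cos s}. \tag{3.2}
$$

*Proof.* Test $\operatorname{div}\delta\sigma=0$ with $\chi(u)^2w$, where $\chi$ is smooth and supported in $(0,\infty)$. By (3.1), $\int\chi(u)^2\mathcal E\le Ch^2$. Hence

$$
\int\chi(t)^2\int_{\Gamma_t}|\partial_s(w/h)|^2\,ds\,dt\le C .
$$

By Fatou's lemma, for a.e. $t$ the gradient $\nabla u$ agrees a.e. on $\Gamma_t$ with a function in $H^1(\Gamma_t)$, which is continuous. For a.e. $t$, the function $u$ is also differentiable, with nonzero gradient, at a.e. point of $\Gamma_t$.

For each disc $B$ with rational center and radius, consider the plain levels $t$ such that $\Gamma_t\cap B\subset Z$. We discard the countably many isolated points of these sets of levels.

Now take an arc of $\Gamma_t\cap Z$, with center $z$. Near any of its interior points, there are levels $t_k\to t$, $t_k\neq t$, whose level lines are unit arcs with centers $z_k\to z$. At a point $x$ of differentiability, the normal line meets $\Gamma_{t_k}$ at the signed distance

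$$
(z_k-z)\cdot n(x)+O(|z_k-z|^2)=\frac{t_k-t}{|\nabla u(x)|}\,(1+o(1)).
$$

Using two such points, we see that $(z_k-z)/(t_k-t)$ converges to a vector $v$. Thus $1/|\nabla u|=v\cdot n$. By overlapping, $v$ is the same along the whole component.

On the component, $v\cdot n\ge1$, so $\ell<\pi$. Its two ends are limits of points of $\Gamma_t\cap S$, so $v\cdot n=1$ there by continuity. This gives (3.2). ∎

**Lemma 3.2.** *Let $\lambda=1$, let $t$ be a plain level, and let $x_0\in\Gamma_t\cap Z$. Suppose that the component of $\Gamma_t\cap Z$ containing $x_0$ has length less than $\pi$, and let $e$ be the normal at its midpoint. Then $\partial_eu\ge c>0$ a.e. near $x_0$.*

*Proof.* Extend the component slightly to an arc with ends in $S$, along which $n\cdot e>0$. Let $Q$ be a thin curvilinear rectangle around this arc, with lateral sides parallel to $e$ and contained in $S$.

By Step 2 above, we may assume that $\partial_eu\ge0$ near $\overline Q$, and that for $|t'-t|\le2\delta$ the level lines cross $Q$ as graphs from one lateral side to the other. For small $h$ we have $w\ge0$ in $Q$, and $w\ge ch$ in a fixed neighborhood of the lateral sides.

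Let $\zeta=\chi(u)\eta$. Here $\chi=1$ on $[t-\delta,t+\delta]$ and $\chi$ is supported in $(t-2\delta,t+2\delta)$. The cutoff $\eta$ vanishes on the lateral sides and equals $1$ outside a smaller neighborhood of them, contained in $S$. Then $|\nabla\zeta|\le C|\nabla u|$. Following Moser's logarithmic estimate, we test with $\zeta^2/(w+\varepsilon)$:

$$
\int_Q\frac{\zeta^2\mathcal E}{(w+\varepsilon)^2}\le C\int_Q\frac{\zeta\,|\delta\sigma|\,|\nabla u|}{w+\varepsilon}.
$$

By (3.1) and the Cauchy–Schwarz inequality, the left-hand side is bounded independently of $h$ and $\varepsilon$.

We use (3.1) again, the coarea formula, and monotone convergence as $\varepsilon\to0$. This gives plain levels $t^-\in(t-\delta,t-\delta/2)$ and $t^+\in(t+\delta/2,t+\delta)$ such that

$$
\int_{\Gamma_{t^\pm}\cap Q\cap\{\eta=1\}}|\partial_s\log(w+\varepsilon)|^2\le C\qquad\text{for all }\varepsilon>0 .
$$

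Therefore $w\ge c'h$ on the whole boundary of $Q\cap\{t^-<u<t^+\}$, with $c'>0$ independent of $h$. Proposition 2.2(ii), applied to $u(\cdot+he)-c'h$, extends this inequality to the interior. Letting $h\to0$ completes the proof. ∎

We can now state the main result.

**Theorem 3.3.** *Under the standing assumptions, exactly one of the following holds.*

*(I) The solution is special. It then has at most $CA\log A$ holes, where $C$ is an absolute constant and $A\ge4\pi$. All walls, as well as $D\cap\partial\{u>0\}$, are real analytic. On the set $\Omega$ obtained from $\{u>0\}$ by removing the closures of the holes, $u$ is a classical solution of*

$$
-\Delta u=\lambda,\quad |\nabla u|\ge1\ \text{ in }\Omega,\qquad |\nabla u|=1\ \text{ on }D\cap\partial\Omega .
$$

*(II) The set $\{0<|\nabla u|<1\}$ coincides, up to a null set, with a nonempty open set $H$. In $H$, the gradient is locally bounded away from zero and the level lines are circular arcs of radius $1/\lambda$.*

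*Proof.* Let $H$ be the open set of points of $O$ near which $|\nabla u|$ has a positive essential lower bound. By Lemmas 3.1 and 3.2, Proposition 2.2(iv) and the coarea formula, the sets $H$, $\{0<|\nabla u|\le1\}$ and $\{0<|\nabla u|<1\}$ agree up to null sets. No wall meets $H$, so its level lines are unit arcs by (2.9). If $H\ne\emptyset$, we are in case (II).

Assume now that $H=\emptyset$. Then $u$ is locally constant in $O$, and the holes are exactly the components of $O$ on which $u>0$.

**Step 1. Reduction to sectors.** By Theorem 2.1(d), it suffices to bound the cardinality of any finite family of holes of diameter at least $\frac12$. Let $t>0$ be smaller than their levels, and let $E=\{u>t\}$. By Step 2 of the previous section, $\operatorname{Per}(E)\le|E|\le A$, and $\mathbb R^2\setminus E$ is path connected.

Put $r=1/100$. By (2.6), $E$ is covered by at most $CA$ discs $B_r(z)$ with centers in $r\mathbb Z^2$.

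Suppose that $k\ge2$ holes of the family meet $B_r(z)$. Each of them contains a simple arc crossing the annulus $\{r<|x-z|<9r\}$. These arcs cut the annulus into $k$ sectors. For a sector, let $\omega$ be its part in $\{2r<|x-z|<8r\}$. We call the sector *interior* if $\omega\subset E$, and *exterior* otherwise.

**Step 2. Exterior sectors.** Join a point of $\omega\setminus E$ to infinity by a path in $\mathbb R^2\setminus E$. This path cannot cross the sides of the sector, which lie in $E$. Inside the sector it therefore meets all circles centered at $z$ with radii in $(r,2r)$, or all those with radii in $(8r,9r)$.

Each of these circles then meets $\partial E$ inside the sector. So the sector contains a length at least $r$ of $\partial E$. The annuli have bounded overlap, and the total number of exterior sectors, over all discs, is at most $CA$.

**Step 3. Interior sectors.** Some arc of the circle $\partial B_{5r}(z)$ joins the two sides within the sector. The sides lie in different components of $O$, so this arc contains a point $x\in\overline S$. The function $v=P1_\omega$ is subharmonic in $B_{3r}(x)$. By (2.1),

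$$
\sup_{B_{r/2}(x)}v\ge r^2/16 .
$$

On the other hand, $\int_D|\nabla u|^2\le\int_Du\le CA\|\nabla u\|_{L^2}$. Hence $\int_DP\le CA^2$, and the mean value inequality gives $\sup_{B_r(x)}v\le CA^2$.

Let $j=\lfloor\pi r^2/(64|\omega|)\rfloor$. If $j\ge1$, divide $B_r(x)\setminus B_{r/2}(x)$ into $j$ rings of equal width. At least half of them meet $\omega$ in area at most $2|\omega|/j$. In such a ring, apply the mean value inequality on discs of radius $r/4j$ centered on its middle circle. It shows that the maximum of $v$ on the middle circle is at most half its maximum on the outer circle. Consequently

$$
r^2/16\le2^{-j/2}CA^2 .
$$

Thus $j\le C\log A$, and $|\omega|\ge c/\log A$. Each disc has at most $C\log A$ interior sectors. Summing over the discs gives the bound $CA\log A$.

**Step 4. Analyticity.** Since there are finitely many holes, $\Omega$ is open. It does not meet $O$, so almost all of its points lie in $S$. Hence $\sigma=\nabla u$ a.e. in $\Omega$, and there $-\Delta u=1$ and $|\nabla u|=\rho$. The function $\rho$ is continuous and equals $1$ on $D\cap\partial\Omega$.

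Near a point of a wall or of $D\cap\partial\{u>0\}$, the set $\Omega$ is one side of a $C^{1,1/2}$ curve. On this curve $u$ is constant and $|\nabla u|=1$. A $C^{1,\alpha}$ curve carrying these two conditions for a solution of $-\Delta u=1$ is analytic, by the hodograph method of [10]; see also [2, Section 8]. ∎

**Remark 3.4.** Take $\lambda=1$. If $S$ meets $B_r$ and $B_{3r}\Subset D$, then (2.1) and the mean value inequality give

$$
\int_{B_{3r}}P\ge\pi r^4/4 . \tag{3.3}
$$

So case (II) holds if and only if there is a disc for which (3.3) fails and $u$ is not constant on $B_r$. Both conditions are stable under $L^2$ convergence of $u$ and $\rho$. Every minimizing sequence converges in this sense, by uniqueness and the convexity inequality

$$
J(w)-J(u)\ge\tfrac12\|\max(1,|\nabla w|)-\rho\|_{L^2}^2 .
$$

The criterion can therefore be tested on approximate solutions such as those of [12].

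## 4. Application to a tube with small bumps

We show that finiteness fails without the hypothesis that the solution is special. The idea is that a tube of width exactly $2/\lambda$ is critical. An arbitrarily small bump makes the material fill the tube up to that bump.

**Theorem 4.1.** *There is a bounded simply connected domain of class $C^\infty$ whose solution for $\lambda=1$ has infinitely many holes.*

*Proof.* Points are now written $(x,y)$. Take a smooth domain $D_0=\{|y|<G(x)\}$, contained in $\{x>-3,\ |y|<4\}$, with the following properties:

- $G\le1$ for $x\le-2$, and $G=1$ on $[-2,X]$;
- $D_0$ contains a disc of radius $3$ centered at $(X',0)$, with $X'>X$, and $G\ge1$ on $[X,X']$;
- the shapes of the two end pieces do not depend on $X$.

Let $d_n=16^{-n}$ and $\varepsilon_n=\varepsilon d_n^4$, with $\varepsilon\le\frac14$. Choose smooth functions $g_n\ge0$ such that

$$
\{g_n>0\}=(d_n/4,\,d_n/3),\qquad \|g_n\|_{C^{n+2}}\le\varepsilon_n .
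$$

For $0\le n\le\infty$, let $u_n$ be the solution in the smooth domain $D_n=\{|y|<G+\sum_{k<n}g_k\}$. We will fix $X$ large and then $\varepsilon$ small, and prove the theorem for $D_\infty$.

By Steiner symmetrization and uniqueness, $u_n$ is even in $y$ and nonincreasing in $|y|$. Comparison with $\frac12(16-\max(y^2,1))$ gives $u_n\le8$. The domains satisfy a uniform exterior disc condition. The usual radial barriers, taken with slope larger than $1$, give

$$
u_n\le L\operatorname{dist}(\cdot,\partial D_n), \tag{4.1}
$$

with $L$ independent of $n$, $X$ and $\varepsilon$. Extending the solutions by zero and comparing again, we get

$$
u_n\le u_k\le u_n+L\varepsilon_n\qquad(n<k\le\infty). \tag{4.2}
$$

In the strip $\{|y|<1\}$, define

$$
\psi=x+\sqrt{1-y^2},\qquad \xi=\big(\sqrt{1-y^2},\,-y\big).
$$

The level lines of $\psi$ are left halves of unit circles centered on the axis. We have $\xi=\nabla\psi/|\nabla\psi|$ and $\operatorname{div}\xi=-1$.

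**Step 1. Upper bound.** We prove by induction that $u_n=0$ on $\{\psi\le d_n\}$.

Let $b<b'\le X$, with $b'$ to the left of all the bumps of $D_n$. Consider $w=(\psi-b)_+^2/4L$ in $D_n\cap\{\psi<b'\}$. Where $u_n>w$, (4.1) gives $w<L(1-|y|)$, and so

$$
|\nabla w|=\frac{(\psi-b)_+}{2L\sqrt{1-y^2}}\le1 .
$$

Hence $\xi\in\partial\varphi(\nabla w)$ there. By Proposition 2.2(ii), if $u_n\le(b'-b)^2/4L$ on $\{\psi=b'\}$, then $u_n=0$ on $\{\psi\le b\}$.

For $n=0$, take $b=1$ and $b'=X$, with $X$ large. To pass from $n$ to $n+1$, take $b=d_{n+1}$ and $b'=2d_{n+1}$, and use (4.2) with $\varepsilon$ small. Writing $u=u_\infty$ from now on, we obtain

$$
u\le L\varepsilon_n\qquad\text{on }\{\psi\le d_n\}. \tag{4.3}
$$

**Step 2. Positivity.** We prove that $u>0$ a.e. on $\{0<\psi<1\}$.

Let $U$ be the interior of the union of $\{|y|\le1,\ \psi>0,\ x<X'\}$ and the bumps. In the bumps, define $\xi(x,y)$ as the inner normal to $\partial D_\infty$ at the same abscissa and on the same side. There $|\operatorname{div}\xi|\le\frac14$. The jump of $\xi$ across $|y|=1$ adds a nonnegative measure to $\operatorname{div}\xi$. Thus $1+\operatorname{div}\xi\ge0$ in $U$.

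The field $\xi$ is the inner normal to $\partial U$, except on the right end $\{x=X'\}$. On that end $u>0$, by comparison with the radial solution in the disc of radius $3$.

Let $U_\delta=\{(x,(1-\delta)y):(x,y)\in U\}\Subset D_\infty$, with inner normal $\nu$, and let $\eta=(1-u/t)_+$. Since $\sigma\cdot\nabla\eta\le-|\nabla\eta|$, integration by parts gives

$$
\int_{U_\delta}\eta+\int_{U_\delta}|\nabla\eta|\le\int_{\partial U_\delta}\eta\rho .
$$

In particular, $\int_{U_\delta}|\nabla\eta|$ is bounded as $t\to0$, uniformly in $\delta$. Adding the divergence formula for $\eta\xi$, we get

$$
\int_{U_\delta}\eta\,(1+\operatorname{div}\xi)+\int_{U_\delta}\big(|\nabla\eta|+\xi\cdot\nabla\eta\big)\le\int_{\partial U_\delta}\eta\,(\rho-\xi\cdot\nu).
$$

As $t\to0$, $\eta$ tends to $1_{\{u=0\}}$, and $\rho=1$ where $u=0$. So the right-hand side tends to $0$ when $t\to0$ and then $\delta\to0$.

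The first term on the left shows that $u>0$ a.e. in the bumps. For the second, use

$$
|\xi^\perp\cdot\nabla\eta|^2\le2|\nabla\eta|\,\big(|\nabla\eta|+\xi\cdot\nabla\eta\big).
$$

It shows that $1_{\{u=0\}}$ is a.e. a function of $\psi$ in $\{0<\psi<1\}$. By monotonicity in $|y|$, $u$ is positive on almost every vertical segment under a bump. Every half circle with $0<\psi<1$ passes under some bump, and the claim follows.

**Step 3. Infinitely many holes.** Suppose that there are finitely many. For $n$ large, all levels in $(0,L\varepsilon_n]$ are then plain. Set

$$
f(b)=u(b-1,0),\qquad b\in I:=(d_n/2,\,3d_n/4).
$$

By Step 2, $f>0$ on a dense subset of $I$.

Testing the equation with $\zeta^2u$ gives $\int_{B_{3r}}P\le C\sup_{B_{6r}}u$, with $C$ depending only on $X$. Take $r=d_n/100$ and discs centered at $(b-1,0)$. If $\varepsilon$ is small, (4.3) and (3.3) show that $P=0$ near these points.

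Let $t=f(b)>0$. By symmetry, the normal to $\Gamma_t$ at $(b-1,0)$ is $\pm e_1$. If it were $-e_1$, a component of $\{u>t\}$ would lie to the left of the line $x=b-1$. Its area would be at most $6$, contrary to (2.6).

So the component of $\Gamma_t\cap Z$ through $(b-1,0)$ is a symmetric arc of the unit circle centered at $(b,0)$. It cannot reach $(b,\pm1)\in\partial D_\infty$, so its length $\ell$ is less than $\pi$. By Lemma 3.2, $f$ is increasing and locally bi-Lipschitz on $I\cap\{f>0\}$. Near the axis we have $u=f(\psi)$. Lemma 3.1 therefore gives, for a.e. such $b$,

$$
f'(b)=k:=\cos(\ell/2).
$$

One end of the arc is $(b-k,\sqrt{1-k^2})$. If $k<d_n/6$, this point lies under a straight part of the boundary, and (4.1) gives $f(b)\le Lk^2$. If $k\ge d_n/6$, the same inequality follows from (4.3), for $\varepsilon$ small.

Hence $f'\ge\sqrt{f/L}$ a.e. where $f>0$. Integrating over $I$ gives $f(3d_n/4)\ge d_n^2/64L$. For $\varepsilon$ small, this contradicts (4.3). ∎

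By Theorem 3.3, this solution is not special. It therefore also provides a smooth cross-section with an open homogenized region.

## 5. Conclusion

In a bounded simply connected Lipschitz cross-section, every hole of the optimal rod is bounded by finitely many $C^{1,1/2}$ arcs. A special solution is a classical design: it has finitely many holes, and its free boundary is analytic away from finitely many cusps. Infinitely many holes can occur, even in a $C^\infty$ domain, but only together with an open homogenized region.

Two questions remain open. We do not know whether the logarithm in Theorem 3.3 can be removed. We also do not know whether the holes of a solution that is not special can accumulate at a positive level.
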